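# The Price of Mixing Kernels in Coupled Nonlinear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled nonlinear dimensionality reduction jointly learns a mixture of $p$ base kernels, a projection of rank $r$ and a linear classifier. Mohri, Rostamizadeh and Storcheus regularized this problem by a bound $\Lambda$ on a Ky Fan $r$-norm, and stated the rate $\widetilde O(\sqrt{\Lambda/m})$ for $m$ labeled points. Their projection leaves out the cross-covariances between base kernels. We determine how far their rate extends to kernel PCA of the mixture itself. Suppose the bound $\Lambda$ is placed on the Ky Fan $s$-norm, for any $s\ge r$, and the eigengap is of order at least $\Lambda/s$. Then the worst-case Rademacher complexity for large samples is, up to universal constants,
$$\sqrt{\frac{\Lambda\log p+\log(1+p\Lambda/s)}{m}}.$$
For $s=r$ and small $\Lambda$, the dependence on the number of kernels is therefore polynomial. The rate $\sqrt{\Lambda\log p/m}$ holds for all $\Lambda$ if and only if $s=\Omega(p/\log p)$. The lower bound uses i.i.d. samples, linearly independent kernels and eigengaps of the largest possible order, and it extends to the excess risk of every learning algorithm. The upper bound holds for arbitrary bounded kernels.

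## 1 Introduction

Kernel principal component analysis (KPCA) projects data on the leading eigenspace of a covariance operator in a reproducing kernel Hilbert space [Schölkopf et al., 1998]. Several manifold learning methods are of this form [Ham et al., 2004]. The projection ignores the labels, so it can discard the directions that a classifier needs. A remedy is to learn the kernel, as a mixture $K_\mu=\sum_{k=1}^p\mu_kK_k$, together with the classifier.

Mohri et al. [2015a,b] gave the first analysis of this *coupled* scenario. They bound the sum of the $r$ retained eigenvalues by $\Lambda$, summarize their upper bound on the Rademacher complexity as $\widetilde O(\sqrt{\Lambda/m})$, and prove a lower bound of $\sqrt{\Lambda/(2m)}$ using one kernel. This suggests that additional base kernels are almost free.

The operator they analyze is the sum of the covariance operators of the weighted base kernels. It is the block-diagonal part of the covariance operator of $K_\mu$. Changing $\mu$ reorders its eigenvectors but does not move them. In KPCA with the kernel $K_\mu$, the method that motivates the scenario, the eigenvectors rotate with $\mu$. What does the Ky Fan norm guarantee then?

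We answer this question up to universal constants, allowing the constraint to cover any number $s\ge r$ of eigenvalues. The worst-case complexity is $\Theta(\sqrt{\Psi/m})$, where
$$\Psi=\Lambda\log p+\log\Big(1+\frac{p\Lambda}{s}\Big).\tag{1}$$
The precise statement is Corollary 4.5. For the original choice $s=r$, it gives the following orders.

| Range of $p$ | Order of $\Psi$ |
|---|---|
| $p\le r\log p$ | $\Lambda\log p$ |
| $r\log p\le p\le r/\Lambda$ | $p\Lambda/r$ |
| $p\ge (r/\Lambda)^2$ | $\log p$ |

In the middle range, every base kernel has a fixed price $\Lambda/r$. In the last range, the projection and the Ky Fan constraint together gain at most a constant factor.

The closest other work concerns learning kernels without projection. Srebro and Ben-David [2006] proved a margin bound with an additive dependence on $p$. Cortes et al. [2010] bounded the Rademacher complexity by $O(\sqrt{\log p/m})$. To our knowledge, this is the best previous bound for the class studied here, and it does not improve as $\Lambda$ decreases. The local bounds of Kloft and Blanchard [2011] do use spectral information, but for convex mixtures they assume uncorrelated feature maps, which excludes the effect that we measure.

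Section 2 defines the hypothesis set. Section 3 proves the upper bound and Section 4 the matching lower bounds. Section 5 discusses consequences, including for other spectral regularizers, and Section 6 describes the resulting learning rule.

## 2 Learning scenario

The learner receives a labeled sample $S=((x_1,y_1),\dots,(x_m,y_m))$ drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. It also receives an independent unlabeled sample $U=(x'_1,\dots,x'_u)$ drawn i.i.d. from the marginal $\mathcal D_{\mathcal X}$.

There are $p\ge2$ positive semidefinite (PSD) kernels with $K_k(x,x)\le1$ and measurable feature maps $\Phi_k$ into separable Hilbert spaces $\mathbb H_k$. For $\mu\ge0$, the kernel $K_\mu$ has the feature map $\Phi_\mu=(\sqrt{\mu_k}\,\Phi_k)_k$ into $\bigoplus_k\mathbb H_k$. Its uncentered empirical covariance operator is
$$C_{U,\mu}=\frac1u\sum_{j=1}^u\Phi_\mu(x_j')\otimes\Phi_\mu(x_j').$$
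Block $(k,l)$ of this operator is $\sqrt{\mu_k\mu_l}\,C_U^{kl}$, where $C_U^{kl}$ is the empirical mean of $\Phi_k\otimes\Phi_l$. We define $C_{S,\mu}$ and $C_S^{kl}$ in the same way.

Mohri et al. [2015a] keep only the blocks with $k=l$. They assume that the kernels are *linearly independent*: the spaces $\operatorname{span}\{K_k(x,\cdot):x\in S\cup U\}$, $k\le p$, form a direct sum. This assumption does not force the other blocks to vanish.

For a PSD operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros, the Ky Fan $s$-norm is $\|A\|_{(s)}=\sum_{i\le s}\lambda_i(A)$. It is the maximum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank at most $s$. Fix integers $1\le r\le s$ and parameters $\Lambda\in(0,1]$, $\Delta>0$ and $\nu\in[p^2,\infty]$. The admissible weights form the convex set
$$\mathcal M=\Big\{\mu\ge0:\ \|\mu\|_1\le1,\quad \sum_k\frac1{\mu_k}\le\nu,\quad \|C_{U,\mu}\|_{(s)}\le\Lambda\Big\}.$$
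For $s=r$, these are the constraints of Mohri et al., applied to the full covariance operator. Let $\Pi_{U,\mu}$ be the projection on the top-$r$ eigenspace of $C_{U,\mu}$. The hypothesis set is
$$H=\Big\{x\mapsto\langle w,\Pi_{U,\mu}\Phi_\mu(x)\rangle:\ \|w\|\le1,\ \mu\in\mathcal M,\ \lambda_r(C_{U,\mu})-\lambda_{r+1}(C_{U,\mu})\ge\Delta\Big\},$$
with $H=\{0\}$ if no weight qualifies. It depends on $U$ but not on $S$.

With independent uniform signs $\sigma_n$, we write
$$\widehat{\mathfrak R}_S(H)=\frac1m\,\mathrm E_\sigma\sup_{h\in H}\sum_{n=1}^m\sigma_nh(x_n),\qquad \mathfrak R_m(H)=\mathrm E_S\,\widehat{\mathfrak R}_S(H).$$
The risk is $R(h)=\Pr[yh(x)\le0]$. The margin risk is $R_\rho(h)=\Pr[yh(x)<\rho]$, with empirical version $\widehat R_{S,\rho}(h)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Generalization bound

We reduce the problem to bounding a Gaussian width, and then treat large and small scales separately. The proofs of Lemmas 3.3 and 3.4 are in the appendix.

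Fix $S$ and $U$ with $H\neq\{0\}$, and put
$$\widehat\Lambda=\Lambda+\sup_{\mu\in\mathcal M}\|C_{S,\mu}\|_{(s)},\qquad \tau=\widehat\Lambda/s.$$
Let $G_k$ be the Gram matrix of the $m+u$ vectors $\Phi_k(x_n)/\sqrt m$ and $\Phi_k(x'_j)/\sqrt u$, so that $\operatorname{tr}G_k\le2$. The matrix $G_\mu=\sum_k\mu_kG_k$ has the same nonzero spectrum as $C_{S,\mu}+C_{U,\mu}$. Hence $\mathcal M$ is contained in the compact convex set
$$\mathcal N=\{\mu\ge0:\ \|\mu\|_1\le1,\ \|G_\mu\|_{(s)}\le\widehat\Lambda\}.$$

Let $\mathbf K_\mu$ be the lower right $u\times u$ block of $G_\mu$. It has the same nonzero spectrum as $C_{U,\mu}$. Identify $\mathbb R^u$ with the last $u$ coordinates of $\mathbb R^{m+u}$. For each $h\in H$ we can write $\Pi_{U,\mu}w=u^{-1/2}\sum_jv_j\Phi_\mu(x_j')$, where $v$ lies in the top-$r$ eigenspace of $\mathbf K_\mu$ and $v^\top\mathbf K_\mu v\le1$. The first $m$ coordinates of $G_\mu v$ are then $h(x_n)/\sqrt m$.

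Let $T$ be the set of all these vectors $G_\mu v$. Write $W(T)=\mathrm E\sup_{z\in T}\langle g,z\rangle$ for its Gaussian width, where $g$ is standard Gaussian. The comparison of Rademacher and Gaussian averages gives
$$\widehat{\mathfrak R}_S(H)\le\sqrt{\pi/(2m)}\;W(T).\tag{2}$$

For $A\succeq0$, define the ellipsoid $\mathcal E(A)=\{Av:v^\top Av\le1\}$. Its support function is $g\mapsto\sqrt{g^\top Ag}$. Thus $\mathcal E$ is monotone in $A$, and
$$\mathcal E(A+B)\subseteq\mathcal E(A)+\mathcal E(B),\qquad W(\mathcal E(A))\le\sqrt{\operatorname{tr}A},\qquad T\subseteq\bigcup_{\mu\in\mathcal N}\mathcal E(G_\mu).$$
We use two standard consequences of Gaussian concentration [Boucheron et al., 2013].

* **(G1)** If $N$ sets each have width at most $a$ and lie in the centered ball of radius $b$, their union has width at most $a+b\sqrt{2\log N}$.
* **(G2)** For $A\succeq0$, we have $g^\top Ag\le2\operatorname{tr}A+2\|A\|\xi$, where $\xi\ge0$ and $\Pr[\xi>x]\le e^{-x/2}$. In particular, $N$ nonzero PSD matrices satisfy $\mathrm E\max_i\,(g^\top A_ig/\operatorname{tr}A_i)\le C\log(2N)$.

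The reference weight in the first lemma is the proportionally fair point of $\mathcal N$ in the sense of Kelly [1997].

**Lemma 3.1.** *There is $\bar\mu\in\mathcal N$ with positive coordinates such that every $\mu\in\mathcal N$ satisfies*
$$\sum_k\mu_k/\bar\mu_k\le p\qquad\text{and}\qquad\sum_k(\mu_k\|G_k\|-\tau)_+\le\widehat\Lambda.$$

**Proof.** Let $\bar\mu$ maximize $\sum_k\log\mu_k$ over $\mathcal N$. The first inequality is the first-order optimality condition.

For the second, choose at most $s$ indices and add up the leading rank-one spectral components of the corresponding matrices $\mu_kG_k$. The sum has rank at most $s$ and is dominated by $G_\mu$, so its trace is at most $\widehat\Lambda=s\tau$. Therefore fewer than $s$ of the numbers $\mu_k\|G_k\|$ exceed $\tau$, and those that do have sum at most $\widehat\Lambda$. ∎

The next bound makes no use of the projection. It will suffice when $p\tau\ge1$.

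**Lemma 3.2.** $W(T)^2\le C\big(\widehat\Lambda\log p+\log(2+p\tau)\big)$.

**Proof.** Let $\mu\in\mathcal N$ and $b_k=\mu_k\|G_k\|$, so that $\sum_kb_k\le2$. By (G2), $g^\top G_\mu g\le4+2\sum_kb_k\xi_k$, where the $\xi_k$ do not depend on $\mu$. Write $b_k=(b_k-\tau)_++\min(b_k,\tau)$. For any $\theta\ge0$, Lemma 3.1 gives
$$\sum_kb_k\xi_k\le\widehat\Lambda\max_k\xi_k+2\theta+\tau\sum_k(\xi_k-\theta)_+.$$
The right side has expectation at most $C\widehat\Lambda\log p+2\theta+2p\tau e^{-\theta/2}$. Take $\theta=2\log(1+p\tau)$, and use $W(T)^2\le\mathrm E\sup_{\mu\in\mathcal N}g^\top G_\mu g$. ∎

When $p\tau$ is small, counting parameters is not enough. The ellipsoids can have radius $\sqrt{\widehat\Lambda}$, so a union bound over $e^{Cp}$ weights contributes $p\widehat\Lambda$ to $W(T)^2$. The following lemma reduces this contribution to $p\widehat\Lambda/s$. It needs no eigengap.

**Lemma 3.3.** *There is a set $T_0$ with*
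$$W(T_0)^2\le C\big(\widehat\Lambda\log p+p\tau\big)$$
*such that every point of $\bigcup_{\mu\in\mathcal N}\mathcal E(G_\mu)$ is within distance $16\sqrt\tau$ of a point of $T_0$. Moreover, $T_0$ lies in a union of at most $e^{Cp}$ subspaces of dimension at most $5s$.*

The eigengap enters only below the scale $\sqrt\tau$. Put $\Gamma=\log(e+\tau/\Delta)$.

**Lemma 3.4.** *For each $\eta\in(0,1]$, there is a family $\mathcal V_\eta$ of subspaces of dimension at most $3s$, with*
$$\log|\mathcal V_\eta|\le C\big(s+p\Gamma+p\log(1/\eta)\big),$$
*such that every point of $T$ is within distance $\eta\sqrt\tau$ of one of them.*

To state the resulting bound, define
$$\Psi_\Delta(L)=L\log p+\log\Big(1+\frac{pL}{s}\log\Big(e+\frac{L}{s\Delta}\Big)\Big).$$

**Theorem 3.5.** *For all base kernels, all samples $S$ and $U$, and all $\nu\le\infty$,*
$$\widehat{\mathfrak R}_S(H)\le C\sqrt{\Psi_\Delta(\widehat\Lambda)/m}.$$

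**Proof.** For each $z\in T$, choose an approximation $z_0\in T_0$ by Lemma 3.3. For $j\ge1$, choose $z_j$ by Lemma 3.4 with $\eta=2^{-j}$. Then $z=z_0+\sum_{j\ge1}(z_j-z_{j-1})$.

The $j$th difference has norm at most $33\cdot2^{-j}\sqrt\tau$. It lies in one of at most $\exp(C(s+p\Gamma+pj))$ subspaces of dimension at most $8s$. A ball of radius $b$ in such a subspace has width at most $b\sqrt{8s}$, so (G1) gives
$$W(T)\le W(T_0)+C\sum_{j\ge1}2^{-j}\sqrt{\tau(s+p\Gamma+pj)}\le C\sqrt{\widehat\Lambda\log p+p\tau\Gamma}.$$
Since $\Gamma\ge1$, we have $\min\{p\tau\Gamma,\log(2+p\tau)\}\le2\log(1+p\tau\Gamma)$. Combining the last display with Lemma 3.2 and (2) proves the theorem. ∎

For large samples, $\widehat\Lambda$ can be replaced by $\Lambda$.

**Theorem 3.6.** *Let $\delta\in(0,1)$ and $\min(m,u)\ge Cs\Lambda^{-2}\log(p/\delta)$. With probability at least $1-\delta$ over $U$,*
$$\mathfrak R_m(H)\le C\sqrt{\Psi_\Delta(\Lambda)/m}.$$
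*For each $\rho>0$, with probability at least $1-\delta$ over $S$ and $U$, every $h\in H$ satisfies*
$$R(h)\le\widehat R_{S,\rho}(h)+\frac C\rho\sqrt{\frac{\Psi_\Delta(\Lambda)}m}+3\sqrt{\frac{\log(4/\delta)}{2m}}.$$

**Proof.** Let $e_S=\max_{k,l}\|C_S^{kl}-\mathrm E\,C_S^{kl}\|_{\rm HS}$, and define $e_U$ likewise. Each norm in this maximum has mean at most $m^{-1/2}$, and changes by at most $2/m$ when one point is replaced. McDiarmid's inequality gives
$$\Pr[e_S>(1+x)/\sqrt m]\le p^2e^{-x^2/2},$$
and similarly for $U$. Since $\sum_{k,l}\mu_k\mu_l\le1$, we have $\|C_{S,\mu}-C_{U,\mu}\|_{\rm HS}\le e_S+e_U$. Hence
$$\Lambda\le\widehat\Lambda\le2\Lambda+\sqrt s\,(e_S+e_U).$$
Under the sample size condition, $\sqrt s\,\mathrm E\,e_S\le\Lambda$, and each of $\sqrt s\,e_S$ and $\sqrt s\,e_U$ is at most $\Lambda$ with probability at least $1-\delta/4$. Also, $\Psi_\Delta(x\Lambda)\le x^2\Psi_\Delta(\Lambda)$ for $x\ge1$. The first claim now follows from Theorem 3.5.

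For the second, condition on $U$ and apply the standard margin bound [Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002]. With probability at least $1-\delta/2$, it gives $R(h)\le\widehat R_{S,\rho}(h)+\frac2\rho\widehat{\mathfrak R}_S(H)+3\sqrt{\log(4/\delta)/(2m)}$ for all $h\in H$. ∎

For comparison, the explicit bound of Mohri et al. [2015a, Theorem 3.3] for the block-diagonal operator contains $\Lambda+\kappa$ with $\kappa\ge4$. It also has a term proportional to $\nu$ divided by the smallest eigengap of a base kernel. The bound above tends to zero with $\Lambda$, does not involve $\nu$, and depends at most logarithmically on the eigengap of the mixture.

## 4 Lower bounds

We now show that both terms of (1) are necessary. We prove that $H$ shatters $D$ sets with margin $\rho$, where $D\rho^2$ is of order at least $\Psi$.

**Theorem 4.1.** *Let $p\ge2$, $1\le r\le s$ and $\Lambda\in(0,1]$. There are a distribution $\mathcal D_{\mathcal X}$, base kernels $K_1,\dots,K_p$, a margin $\rho>0$ and disjoint sets $X_1,\dots,X_D$ with the following properties.*

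1. *We have $D\le p$ and $D\rho^2\ge c\Psi$. The sets $X_i$ have equal probability, at least $1/(4D)$.*
2. *The kernels have rank $r$ and are linearly independent on every sample. The population covariance operator of each has $r$th eigengap at least $\Lambda/(256r)$.*
3. *Suppose $\nu\ge2p^2$, $\Delta\le\Lambda/(256r)$ and $u\ge C(p+r)\log((p+r)/\delta)$. With probability at least $1-\delta$ over $U$, for every $y\in\{\pm1\}^D$ there is $h_y\in H$ with $y_ih_y\ge\rho$ on each $X_i$ and $h_y\ge\rho$ outside $\bigcup_iX_i$.*

The conditions on $\nu$ and $\Delta$ cover the most restrictive orders possible. Indeed, $\sum_k1/\mu_k\ge p^2$ whenever $\|\mu\|_1\le1$, and $\lambda_r(C_{U,\mu})\le\Lambda/r$ on $\mathcal M$.

We first work on a finite space. A *design* with parameters $(D,\rho_0)$, where $D\le p$, consists of a probability $\pi$ on at most $p+r$ points, $D$ of which are called *leaves*, and $p$ kernels of rank $r$. Call a probability $\hat\pi$ *typical* if $\pi/2\le\hat\pi\le2\pi$. We require two properties.

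* **(D1)** Each point has mass at least $1/(4(p+r))$. The leaves have equal mass, at least $1/(4D)$. Each kernel satisfies $K_k(x,x)\le1/2$, and its covariance under $\pi$ has $\lambda_r\ge\Lambda/(128r)$.
* **(D2)** For every typical $\hat\pi$ and every labeling $y$ of the leaves, there is $\mu$ with $\|\mu\|_1=1$ and $\min_k\mu_k\ge1/(2p)$ for which the following holds. The covariance of $K_\mu$ under $\hat\pi$ has Ky Fan $s$-norm at most $\Lambda/4$ and $r$th eigengap at least $\Lambda/(128r)$. Its top-$r$ eigenspace contains a function $h$ of Hilbert norm at most one, with $y(x)h(x)\ge\rho_0$ on the leaves and $h\ge\rho_0$ elsewhere.

The main construction uses a form of Kashin's theorem [Kashin, 1977], whose short proof is recalled in Appendix C. There is a universal integer $q_0$ such that, for every $d\ge1$ and $q=q_0d$, some vectors $\chi_1,\dots,\chi_q\in\{\pm1\}^d$ satisfy
$$\frac1q\sum_j\chi_j\chi_j^\top\preceq2I,\qquad \Big\{\frac1q\sum_j\theta_j\chi_j:\ \theta\in[-1,1]^q\Big\}\supseteq\Big\{z:\|z\|\le\frac12\Big\}.\tag{3}$$

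**Lemma 4.2.** *Suppose that integers $d,\ell\ge1$ and a number $\kappa>0$ satisfy*
$$q_0d\,2^\ell\le p,\qquad\kappa d\le\frac12,\qquad\kappa\le\frac\Lambda{128r},\qquad\kappa\min(s,d)\le\frac\Lambda8.$$
*Then there is a design with $D=d\ell$ and $\rho_0=\sqrt\kappa/16$.*

**Proof.** All kernels will share one heavy point, which creates an isolated eigenvalue. The weights then steer the values of its eigenfunction on the leaves.

*The kernels.* The leaves are the pairs $(x,i)\in[d]\times[\ell]$, each of mass $1/(4D)$. There are $r-1$ *auxiliary* points of mass $1/(4r)$ each. One further point $o$ carries the remaining mass, which is at least $1/2$. Set $\alpha=\sqrt{\Lambda/8}$ and $b=\sqrt{\kappa d}$.

Index $q2^\ell$ of the kernels by pairs $k=(j,\epsilon)\in[q]\times\{\pm1\}^\ell$, and put $\phi_k(x,i)=b\,\epsilon_i\chi_j(x)$ on the leaves. For the remaining indices, put $\phi_k=0$ on the leaves. For every $k$, let $\phi_k(o)=\alpha$, let $\phi_k$ vanish on the auxiliary points, and define
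$$K_k=\phi_k\otimes\phi_k+\alpha^2\sum_{z\text{ auxiliary}}\mathbf 1_z\otimes\mathbf 1_z.$$
Property (D1) holds, since all $r$ nonzero eigenvalues are at least $\alpha^2/(4r)$.

*The weights.* Let $\Omega$ be the polytope of weights
$$\mu_k=\frac1{2p}+\frac{\omega_k}{2q},$$
where $(\omega_{j,\epsilon})_\epsilon$ is a probability vector for each $j$, and $\omega_k=0$ for the remaining indices. These weights sum to one, and $\sum_\epsilon\mu_{j,\epsilon}\le1/q$ for each $j$.

Restricting to the leaves, define the vector $f_\mu=\sum_k\mu_k\phi_k$, the matrix $Q_\mu=\sum_k\mu_k\phi_k\phi_k^\top$, and the norm $\|f\|_*=\max_i\|f(\cdot,i)\|_2$. The uniform part of $\mu$ cancels in $f_\mu$, so
$$f_\mu(\cdot,i)=\frac b{2q}\sum_j\theta_{ji}\chi_j,\qquad\theta_{ji}=\sum_\epsilon\omega_{j,\epsilon}\epsilon_i.$$
The array $\theta$ ranges over all of $[-1,1]^{q\times\ell}$. By (3),
$$\{f_\mu:\mu\in\Omega\}\supseteq\{f:\|f\|_*\le b/4\}.\tag{4}$$

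*The spectrum.* Fix a typical $\hat\pi$, and let $P$ be the diagonal matrix of its values on the leaves. Then $\|P\|\le1/(2d\ell)$. Each $d\times d$ block of $Q_\mu$ has the form $b^2\sum_jc_j\chi_j\chi_j^\top$ with $|c_j|\le1/q$, so it has norm at most $2b^2$. Consequently, for all $\mu\in\Omega$ and all $f$,
$$\|Q_\mu Pf\|_*\le\kappa\|f\|_*.\tag{5}$$
The PSD matrix $P^{1/2}Q_\mu P^{1/2}$ is similar to $Q_\mu P$, so its norm is at most $\kappa$. Its trace is at most $\kappa d$.

The leaves therefore contribute an operator of Ky Fan $s$-norm at most $\kappa\min(s,d)$ to the covariance. The other points contribute an operator of trace at most $\alpha^2$. The total Ky Fan $s$-norm is at most $\Lambda/4$.

The nonzero eigenvalues of the covariance, and their eigenfunctions, are those of
$$(\mathcal T_\mu v)(x)=\sum_{x'}K_\mu(x,x')\hat\pi(x')v(x').$$
An eigenfunction $v$ with eigenvalue $\lambda>0$ has squared Hilbert norm $\lambda^{-1}\sum_x\hat\pi(x)v(x)^2$. The auxiliary points give $r-1$ eigenvalues, each at least $\alpha^2/(8r)$.

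On the block formed by $o$ and the leaves, the first eigenvalue is at least
$$A:=\alpha^2\hat\pi(o)\ge\alpha^2/4\ge4\kappa.$$
By interlacing, the second is at most $\kappa\le\alpha^2/(16r)$. Thus the $r$th eigengap is at least $\alpha^2/(16r)=\Lambda/(128r)$. The top-$r$ eigenspace is spanned by the auxiliary indicators and the leading eigenfunction of this block.

*The eigenfunction.* Fix a labeling $y$ and let $t=\sqrt\kappa/8$. Let $v$ equal $\alpha$ at $o$, $ty$ on the leaves, and zero elsewhere. Then
$$(\mathcal T_\mu v)(o)=\alpha\lambda_\mu,\quad\text{where }\lambda_\mu=A+tf_\mu^\top Py,$$
and $\mathcal T_\mu v=Af_\mu+tQ_\mu Py$ on the leaves. So $v$ is an eigenfunction exactly when
$$f_\mu=F(\mu):=\frac tA\,(\lambda_\mu y-Q_\mu Py).\tag{6}$$
Jensen's inequality gives $f_\mu f_\mu^\top\preceq Q_\mu$. Hence $(f_\mu^\top Py)^2\le\kappa\,y^\top Py\le\kappa$, and $|\lambda_\mu-A|\le\kappa/8$. By (5) and $\|y\|_*=\sqrt d$,
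$$\|F(\mu)\|_*\le t\sqrt d\;\frac{A+9\kappa/8}{A}\le2t\sqrt d=\frac b4.$$

By (4), the correspondence $\mu\mapsto\{\mu'\in\Omega:f_{\mu'}=F(\mu)\}$ has nonempty values. Its values are convex and its graph is closed. Kakutani's fixed point theorem therefore gives $\mu\in\Omega$ satisfying (6).

Since $\lambda_\mu>\kappa$, the function $v$ is the leading eigenfunction of its block, and so $\lambda_\mu\ge A$. Its squared Hilbert norm is at most $(A+t^2)/A\le2$. Let $v'$ equal $\alpha/\sqrt r$ on the auxiliary points and zero elsewhere. It is orthogonal to $v$ and has squared Hilbert norm $(r-1)/r$. Then $h=(v+v')/2$ satisfies (D2) with $\rho_0=t/2$. ∎

A simpler design covers small $p$, and also gives the term $\Lambda\log p$ when $r$ is large.

**Lemma 4.3.** *There is a design with $D=\min(r,\lfloor\log_2p\rfloor)$ and $\rho_0=\sqrt\Lambda/4$.*

**Proof.** Take $r$ points, $D$ of them leaves. If $D=r$, use the uniform distribution. Otherwise spread mass $1/2$ evenly over the leaves and $1/2$ evenly over the other points. Choose $f_1,\dots,f_p\in\{\pm1\}^r$ that equal $1$ off the leaves and realize every labeling of the leaves. Set $K_k=\frac\Lambda8(f_kf_k^\top+I)$.

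Under a typical $\hat\pi$, the covariance of any convex mixture has trace $\Lambda/4$ and exactly $r$ nonzero eigenvalues, each at least $\Lambda/(32r)$. The projection therefore retains every function. Given $y$, choose $k$ with $f_k=y$ on the leaves. Give every kernel weight $1/(2p)$, and add $1/2$ to $\mu_k$. Then $K_\mu\succeq hh^\top$ for $h=\frac{\sqrt\Lambda}4f_k$, so $h$ has Hilbert norm at most one. ∎

**Proof of Theorem 4.1.** We first find a design with $D\rho_0^2\ge c\Psi$. If $p$ is bounded by a universal constant, then $\Psi\le C\Lambda$ and Lemma 4.3 suffices. We may thus assume $2q_0\log_2p\le\sqrt p$. It is enough to match each term of (1) separately and keep the better design.

For the term $\Lambda\log p$, use Lemma 4.3 if $r\ge\log_2p$. Otherwise use Lemma 4.2 with
$$\kappa=\frac\Lambda{128r},\qquad d=r,\qquad\ell=\Big\lfloor\log_2\frac p{q_0r}\Big\rfloor\ge\frac12\log_2p.$$

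For the other term, put $x=p\Lambda/s$ and use Lemma 4.2 with
$$\kappa=\frac\Lambda{128s},\qquad d=\Big\lfloor\min\Big(\frac p{2q_0},\frac s\Lambda\Big)\Big\rfloor,\qquad\ell=\Big\lfloor\log_2\frac p{q_0d}\Big\rfloor.$$
If $x\le2q_0$, then $d\ge p/(4q_0)$ and $\ell\ge1$, so $\kappa d\ell\ge cx$. If $x>2q_0$, then $\kappa d\ge1/256$ and $\ell\ge\lfloor\log_2(x/q_0)\rfloor$. In both cases, $D\rho_0^2\ge c\log(1+x)$.

It remains to make the kernels linearly independent. Write each kernel as a sum of $r$ terms $\psi\otimes\psi$, and list all these features as $\psi_1,\dots,\psi_{pr}$. Let $\mathcal X$ be the product of the finite space with $[0,1]$, with an independent uniform second coordinate. Replace each $\psi_j$ by $(x,t)\mapsto\psi_j(x)+\zeta t^j$. For $\zeta>0$ these $pr$ functions are linearly independent. The new kernels therefore have rank $r$ and are linearly independent on every sample.

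As $\zeta\to0$, the feature maps into $\mathbb R^{pr}$ and their covariance matrices converge, uniformly over points, distributions and weights of sum one. The eigenvalues converge uniformly too. So do the top-$r$ projections wherever the gap in (D2) holds, by the Davis–Kahan theorem [Bhatia, 1997, Chapter VII]. We can thus fix $\zeta>0$, independently of $U$, so that every bound in (D1) and (D2) on kernel values, eigenvalues and margins deteriorates by a factor of at most two.

Let $\rho=\rho_0/2$, and let $X_i$ be the product of the $i$th leaf with $[0,1]$. For the stated $u$, Chernoff's bound shows that the empirical distribution of the first coordinate is typical with probability at least $1-\delta$. On this event, (D2) supplies the functions $h_y\in H$. ∎

Shattering gives a lower bound on the complexity. By Assouad's argument [Tsybakov, 2009], it also gives a lower bound for all algorithms.

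**Theorem 4.4.** *In the setting of Theorem 4.1, fix $U$ in the event of part 3, and let $m\ge D$. Then*
$$\mathfrak R_m(H)\ge c\sqrt{\Psi/m}.$$
*Moreover, for every learning algorithm, whether or not its output $\hat h$ lies in $H$, some distribution with marginal $\mathcal D_{\mathcal X}$ satisfies*
$$\mathrm E\,R(\hat h)-\inf_{h\in H}R_\rho(h)\ge\frac c\rho\sqrt{\frac\Psi m}.$$

**Proof.** Let $\pi_0\in[1/(4D),1/D]$ be the probability of each $X_i$. Put $Z_i=\sum_n\sigma_n\mathbf 1[x_n\in X_i]$ and $y_i=\operatorname{sign}Z_i$, breaking ties with fair coins.

Condition on $S$ and $y$. A sign $\sigma_n$ with $x_n\notin\bigcup_iX_i$ has mean zero. The signs with $x_n\in X_i$ have equal means, which sum to $y_i\,\mathrm E[\,|Z_i|\mid S\,]$. Choosing the hypothesis $h_y$ therefore gives
$$\mathfrak R_m(H)\ge\frac\rho m\sum_i\mathrm E|Z_i|.$$
With $a=m\pi_0\ge1/4$, we have $\mathrm EZ_i^2=a$ and $\mathrm EZ_i^4\le a+3a^2\le7a^2$. Hölder's inequality gives $\mathrm E|Z_i|\ge\sqrt{a/7}$. Hence $\mathfrak R_m(H)\ge\rho\sqrt{D/(28m)}$.

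For the second claim, let $\varepsilon=\frac14\sqrt{D/m}$. Under $\mathcal D_y$, let the label have mean $\varepsilon y_i$ on $X_i$ and equal $+1$ elsewhere. Then $R_\rho(h_y)$ is the Bayes risk. We may assume that $\hat h$ takes values $\pm1$. Its excess risk is at least
$$\varepsilon\sum_i\Pr[x\in X_i,\ \hat h(x)\ne y_i].$$
Two labelings that differ in one coordinate give laws of $S$ with Kullback–Leibler divergence at most $4m\pi_0\varepsilon^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $S$ and a uniform $y$, each probability in the sum is therefore at least $\pi_0/4$. So some $y$ gives expected excess risk at least $\varepsilon/16=\sqrt{D/m}/64$. Both claims now follow from $D\rho^2\ge c\Psi$. ∎

If $\Delta\ge\Lambda/(256s)$, then $\Psi_\Delta(\Lambda)\le6\Psi$. Theorems 3.6 and 4.4 thus give the announced characterization.

**Corollary 4.5.** *Let $\nu\ge2p^2$ and $\Lambda/(256s)\le\Delta\le\Lambda/(256r)$, and suppose that*
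$$\min(m,u)\ge C\,(p+s\Lambda^{-2})\log\frac{p+s}{\delta}.$$
*For all kernels and distributions, $\mathfrak R_m(H)\le C\sqrt{\Psi/m}$ with probability at least $1-\delta$. For some kernels and distribution, $\mathfrak R_m(H)\ge c\sqrt{\Psi/m}$ with probability at least $1-\delta$.*

## 5 Discussion

First, the rate $\widetilde O(\sqrt{\Lambda/m})$ does not extend to KPCA with a learned mixture. For $r=s=1$ and $\Lambda=1/p$, the complexity is of order $1/\sqrt m$, which exceeds $\sqrt{\Lambda/m}$ by a factor $\sqrt p$. Linear independence, lower bounds on the weights and large eigengaps do not prevent this. The example does not contradict the theorem of Mohri et al., which concerns the block-diagonal operator.

Second, the results identify how many eigenvalues must be regularized. By (1),
$$\sup_{0<\Lambda\le1}\frac{\Psi}{\Lambda\log p}=1+\frac p{s\log p}.$$
The rate $\sqrt{\Lambda\log p/m}$ therefore holds uniformly in $\Lambda$ exactly when $s=\Omega(p/\log p)$, and no choice of $s$ improves on it. The rank $r$ does not appear in $\Psi$. Eigenvalues discarded by the projection still matter, because they measure how far the weights can turn the retained eigenvectors.

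Third, the Ky Fan norms determine the answer for all unitarily invariant norms, up to a logarithm. Let $N$ be such a norm on finite-rank operators. Write $\varphi(j)$ for the norm of a projection of rank $j$, normalized by $\varphi(1)=1$.

**Proposition 5.1.** *Let $r=1$, $\nu\ge2p^2$ and $\Delta=\Lambda/256$, and replace the Ky Fan constraint by $N(C_{U,\mu})\le\Lambda$. Suppose that $L=p\Lambda/\varphi(p)\le1$. For sufficiently large samples, the worst-case complexity, in the sense of Corollary 4.5, lies between $c\sqrt{L/m}$ and $C\sqrt{L\log p/m}$.*

**Proof.** For $A\succeq0$, averaging the top $p$ eigenvalues gives $N(A)\ge\varphi(p)\|A\|_{(p)}/p$. The class is thus contained in the Ky Fan class with $s=p$ and budget $L$. Theorem 3.6 gives the upper bound.

Now let $s=\lceil\varphi(p)\rceil$. If $A$ has rank at most $p$, splitting its spectrum at $\lambda_s=\lambda_s(A)$ gives
$$N(A)\le\big(\|A\|_{(s)}-s\lambda_s\big)+\varphi(p)\lambda_s\le\|A\|_{(s)}.$$
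For $r=1$, the mixtures of Theorem 4.1 have rank at most $p$. For these kernels, the class therefore contains the Ky Fan class with index $s$ and budget $\Lambda$. Theorem 4.4 applies with $\Psi\ge\log(1+L/2)\ge cL$. ∎

For the Schatten $q$-norm, $L=\Lambda p^{1-1/q}$. Among fixed Schatten norms, only the trace norm avoids a polynomial dependence on $p$.

We do not determine the exact dependence on eigengaps much smaller than $\Lambda/s$. In that range our upper and lower bounds differ by a factor of at most $C\sqrt{\log(e+\Lambda/(s\Delta))}$.

## 6 Algorithm

Let $(\lambda_i,v_i)$ be the leading eigenpairs of $\mathbf K_\mu$, with $\|v_i\|=1$. The hypotheses with weight $\mu$ are
$$h(x)=\sum_{i=1}^r\frac{z_i}{\sqrt{u\lambda_i}}\sum_{j=1}^u[v_i]_j\,K_\mu(x,x'_j),\qquad\|z\|\le1.$$
The bounds suggest minimizing the empirical margin loss over $H$ with the index
$$s^*=\max\{r,\lceil p/\log p\rceil\}.$$
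Indeed, $\Psi\le\Lambda(\log p+p/s)$, and the smallest budget that admits a given $\mu$ is $\Lambda=\|\mathbf K_\mu\|_{(s)}$. This norm is nondecreasing in $s$, while $\|\mathbf K_\mu\|_{(s)}/s$ is nonincreasing. It follows that $s^*$ minimizes $\|\mathbf K_\mu\|_{(s)}(\log p+p/s)$ over $s\ge r$ within a factor of two, for all $\mu$ simultaneously. The Ky Fan constraint remains convex. The objective and the eigengap condition need not be, and we make no claim about efficient optimization.

## 7 Conclusion

We determined the worst-case Rademacher complexity of KPCA with a learned kernel mixture under a Ky Fan constraint and an eigengap condition. The corresponding margin bound is attained by a minimax lower bound. Cross-covariances between base kernels add the term $\log(1+p\Lambda/s)$ to $\Lambda\log p$. To keep this term from dominating, it is necessary and sufficient to regularize on the order of $p/\log p$ eigenvalues, even if the projection retains only one.

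## References

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cortes, C., Mohri, M., and Rostamizadeh, A. (2010). Generalization bounds for learning kernels. *ICML*.

de Carli Silva, M., Harvey, N., and Sato, C. (2011). Sparse sums of positive semidefinite matrices. arXiv:1107.0088.

Ham, J., Lee, D., Mika, S., and Schölkopf, B. (2004). A kernel view of the dimensionality reduction of manifolds. *ICML*.

Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41.

Kelly, F. (1997). Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8.

Kloft, M. and Blanchard, G. (2011). The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790.

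Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30.

Mohri, M., Rostamizadeh, A., and Storcheus, D. (2015a). Foundations of coupled nonlinear dimensionality reduction. arXiv:1509.08880.

Mohri, M., Rostamizadeh, A., and Storcheus, D. (2015b). Generalization bounds for supervised dimensionality reduction. *PMLR*, 44:226–241.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Schölkopf, B., Smola, A., and Müller, K.-R. (1998). Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. *COLT*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

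## A Proof of Lemma 3.3

We first remove a common subspace and the large eigenvalues of individual kernels. We then approximate the remainder at several scales by Maurey's empirical method [Pisier, 1981]. This resembles the sparsification of PSD sums [de Carli Silva et al., 2011], but only one vector has to be approximated at a time. In both this appendix and the next, ties between eigenvalues are broken by a fixed rule.

**Step 1: decomposition.** Let $P$ project on the top-$s$ eigenspace of $G_{\bar\mu}$. Put $Q=I-P$ and $B_k=\bar\mu_kQG_kQ$. Then
$$\sum_kB_k\preceq\tau I.\tag{7}$$
For $\mu\in\mathcal N$, set $a_k=\lceil\mu_k/\bar\mu_k\rceil$. By Lemma 3.1, $a_k\le p$ and $\sum_ka_k\le2p$, so at most $\binom{3p}p\le8^p$ vectors $a$ arise. Since $\mu_k\le a_k\bar\mu_k\le\mu_k+\bar\mu_k$,
$$QG_\mu Q\preceq\sum_ka_kB_k,\qquad\Big\|\sum_ka_kB_k\Big\|_{(s)}\le2\widehat\Lambda.\tag{8}$$

For $0\le j\le p$, split $jB_k=A_{k,j}+L_{k,j}$ spectrally, with $A_{k,j}$ carrying the eigenvalues greater than $2\tau$. Put $A_a=\sum_kA_{k,a_k}$ and $L_a=\sum_kL_{k,a_k}$.

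The ranks of the matrices $A_{k,a_k}$ sum to less than $s$. Otherwise, $s$ of their rank-one components would have total trace greater than $2\widehat\Lambda$, contradicting (8). Hence $\operatorname{rank}A_a<s$ and $\operatorname{tr}A_a\le2\widehat\Lambda$. Writing $z=Pz+Qz$ gives
$$\mathcal E(G_\mu)\subseteq\mathcal E(PG_\mu P)+\mathcal E(A_a)+\mathcal E(L_a).\tag{9}$$

Let $T_1=\bigcup_\mu\mathcal E(PG_\mu P)$ and $T_2=\bigcup_a\mathcal E(A_a)$. Each matrix in these unions has trace at most $2\widehat\Lambda$. Each is a nonnegative combination of matrices from the fixed list $\{PG_kP\}\cup\{A_{k,j}\}$, which has at most $p+p^2$ nonzero members $M$. Its quadratic form at $g$ is therefore at most $2\widehat\Lambda\max_M(g^\top Mg/\operatorname{tr}M)$. By (G2),
$$W(T_1)+W(T_2)\le C\sqrt{\widehat\Lambda\log p}.\tag{10}$$

**Step 2: approximation at one scale.** We claim that for every $\beta\ge2$ there is a family $\mathcal F_\beta$ of PSD matrices with the following properties.

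* Each $F\in\mathcal F_\beta$ has trace at most $200\widehat\Lambda$ and rank at most $3s$.
* We have $\log|\mathcal F_\beta|\le Cp\beta^{-7/4}$, and $\mathcal F_\beta=\{0\}$ if $\beta^2>10p$.
* Every $x\in\bigcup_a\mathcal E(L_a)$ is within $11\sqrt{\beta\tau}$ of $\mathcal E(F)$ for some $F\in\mathcal F_\beta$.

Fix $a$ and $x\in\mathcal E(L_a)$, and abbreviate $L_k=L_{k,a_k}$. Let $\mathcal I=\{k:a_k>\beta\}$ and $L_{\mathcal I}=\sum_{k\in\mathcal I}L_k$. Then $|\mathcal I|\le2p/\beta$, and (7) gives $\sum_{k\notin\mathcal I}L_k\preceq\beta\tau I$. So there is a vector $v$ with
$$v^\top L_{\mathcal I}v\le1,\qquad\|x-L_{\mathcal I}v\|\le\sqrt{\beta\tau}.$$

Form $J$ by keeping each element of $\mathcal I$ independently with probability $1/\beta$, and set $\widetilde L=\beta\sum_{k\in J}L_k$. Then $\mathrm E\widetilde L=L_{\mathcal I}$. Since $L_k\preceq2\tau I$,
$$\mathrm E\|\widetilde Lv-L_{\mathcal I}v\|^2\le\beta\sum_{k\in\mathcal I}\|L_kv\|^2\le2\beta\tau.$$
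Let $P'$ project on the top-$s$ eigenspace of $L_a$, and put $Q'=I-P'$. We also have
$$\mathrm E\,v^\top\widetilde Lv\le1,\qquad\mathrm E\operatorname{tr}(P'\widetilde L)\le2\widehat\Lambda,\qquad\mathrm E|J|\le2p/\beta^2.$$
By Markov's inequality, some outcome satisfies all four bounds with an extra factor of five. Fix such an outcome.

By (8), $Q'\widetilde LQ'\preceq\beta Q'L_aQ'\preceq2\beta\tau I$. Therefore
$$\widetilde L\preceq2P'\widetilde LP'+2Q'\widetilde LQ'\preceq2P'\widetilde LP'+4\beta\tau I.$$
Let $\widetilde P$ be the spectral projection of $\widetilde L$ on its eigenvalues greater than $8\beta\tau$. Then
$$\operatorname{tr}(\widetilde P\widetilde L)\le20\widehat\Lambda+4\beta\tau\operatorname{rank}\widetilde P\le20\widehat\Lambda+\tfrac12\operatorname{tr}(\widetilde P\widetilde L).$$
Thus $F=5\widetilde P\widetilde L$ has trace at most $200\widehat\Lambda$ and rank at most $5s/\beta\le3s$.

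Since $v^\top\widetilde Lv\le5$, the vector $\widetilde P\widetilde Lv$ lies in $\mathcal E(F)$, and $\|(I-\widetilde P)\widetilde Lv\|^2\le40\beta\tau$. Its distance from $x$ is at most
$$(1+\sqrt{10}+\sqrt{40})\sqrt{\beta\tau}\le11\sqrt{\beta\tau}.$$

Let $\mathcal F_\beta$ consist of all matrices $F$ obtained in this way. Such a matrix is determined by $J$ and the positive integers $(a_k)_{k\in J}$, whose sum is at most $2p$. With $j_0=10p/\beta^2$,
$$|\mathcal F_\beta|\le\sum_{j\le j_0}\binom pj\binom{2p}j\le\beta^{4j_0}(1+\beta^{-2})^{3p}.$$
Hence $\log|\mathcal F_\beta|\le p\beta^{-2}(40\log\beta+3)\le Cp\beta^{-7/4}$. If $j_0<1$, then $J$ is empty and $F=0$. This proves the claim.

**Step 3: chaining.** Put $\beta_0=2$ and $\beta_{i+1}=\beta_i^{3/2}$. Let $N$ be the first index with $\beta_N^2>10p$. Then $N\le C\log\log(4p)\le C\sqrt{\log p}$.

For each $x\in\bigcup_a\mathcal E(L_a)$, let $x_i$ be its approximation at scale $\beta_i$, so that $x_N=0$. Let $T_3$ be the set of all the points $x_0$. The difference $x_i-x_{i+1}$ has norm at most $22\sqrt{\beta_{i+1}\tau}$. It lies in one of at most $\exp(Cp\beta_i^{-7/4})$ sets $\mathcal E(F)+\mathcal E(F')$, each of width at most $C\sqrt{\widehat\Lambda}$. By (G1),
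$$W(T_3)\le C\sum_{i<N}\Big(\sqrt{\widehat\Lambda}+\beta_i^{-1/8}\sqrt{p\tau}\Big)\le C\Big(\sqrt{\widehat\Lambda\log p}+\sqrt{p\tau}\Big).$$

Take $T_0=T_1+T_2+T_3$. The width bound follows from this estimate and (10). The approximation property follows from (9) and $11\sqrt2<16$. Finally, $T_0$ lies in a union of at most $8^p|\mathcal F_2|$ subspaces of dimension at most $s+s+3s$. ∎

## B Proof of Lemma 3.4

Set
$$\gamma_k=\min\Big(\bar\mu_k,\frac\tau{\|G_k\|}\Big),\qquad\varepsilon=\frac{\eta^2}{(1+4\tau/\Delta)^2},$$
with $\tau/0=\infty$. Then $\varepsilon\le1$ and $\varepsilon\tau\le\Delta/2$. By Lemma 3.1, $\sum_k\mu_k/\gamma_k\le2p+s$ on $\mathcal N$.

**The subspaces.** Consider the weights $\tilde\mu_k=\varepsilon\gamma_kn_k$, where the $n_k$ are nonnegative integers with $\sum_kn_k\le(2p+s)/\varepsilon+p$. The logarithm of their number is at most
$$p\log\frac{e(4+s/p)}\varepsilon\le p\log\frac{4e}\varepsilon+\frac s4,$$
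which is within the required bound.

For each such $\tilde\mu$, let $Y\subseteq\mathbb R^u$ be the top-$(r+s)$ eigenspace of $\mathbf K_{\tilde\mu}$, or all of $\mathbb R^u$ if $u\le r+s$. Let $V_{\tilde\mu}$ be the sum of $G_{\tilde\mu}Y$ and the top-$s$ eigenspace of $G_{\tilde\mu}$. Its dimension is at most $r+2s\le3s$. These subspaces form $\mathcal V_\eta$.

**Rounding.** Fix $G_\mu v\in T$. Round each $\mu_k$ independently and without bias to an adjacent multiple of $\varepsilon\gamma_k$. The result $\tilde\mu$ is one of the weights above. It satisfies $\tilde\mu\le\mu+\varepsilon\bar\mu$ and $\operatorname{Var}\tilde\mu_k\le\varepsilon\gamma_k\mu_k$. For every fixed vector $x$,
$$\mathrm E\|(G_{\tilde\mu}-G_\mu)x\|^2\le\sum_k\varepsilon\gamma_k\mu_k\|G_k\|\,x^\top G_kx\le\varepsilon\tau\,x^\top G_\mu x.\tag{11}$$

Write $\mathbf K=\mathbf K_\mu$, $\widetilde{\mathbf K}=\mathbf K_{\tilde\mu}$ and $\lambda=\lambda_r(\mathbf K)\ge\Delta$. Since $\|G_{\tilde\mu}\|_{(s)}\le2\widehat\Lambda$, we have $\lambda_{s+1}(\widetilde{\mathbf K})\le\lambda_{s+1}(G_{\tilde\mu})\le2\tau$. Weyl's inequality also gives
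$$\lambda_{r+s+1}(\widetilde{\mathbf K})\le\lambda_{r+1}(\mathbf K)+\varepsilon\lambda_{s+1}(\mathbf K_{\bar\mu})\le\lambda-\Delta/2.$$
Let $\widetilde Q$ project on the orthogonal complement of $Y$ in $\mathbb R^u$. For every outcome of the rounding,
$$\|\widetilde{\mathbf K}\widetilde Q\|\le t:=\min(2\tau,\ \lambda-\Delta/2).$$

**The error.** We use the series solution of the Sylvester equation, as in Bhatia [1997, Section VII.2]. Let $v_j=\mathbf K^{-j}v$, with the inverse taken on the top-$r$ eigenspace. These vectors are deterministic, and $v_j^\top G_\mu v_j\le\lambda^{-2j}$. They satisfy
$$\widetilde Qv_j=\widetilde{\mathbf K}\widetilde Qv_{j+1}-\widetilde Q(\widetilde{\mathbf K}-\mathbf K)v_{j+1}.$$
Because $t<\lambda$, iterating this identity gives
$$\widetilde Qv=-\sum_{j\ge0}\widetilde{\mathbf K}^j\widetilde Q(\widetilde{\mathbf K}-\mathbf K)v_{j+1}.$$
The vector $(\widetilde{\mathbf K}-\mathbf K)v_{j+1}$ consists of the last $u$ coordinates of $(G_{\tilde\mu}-G_\mu)v_{j+1}$. So (11) implies
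$$\mathrm E\|\widetilde{\mathbf K}^{1/2}\widetilde Qv\|\le\sqrt{\varepsilon\tau}\sum_{j\ge0}\frac{t^{j+1/2}}{\lambda^{j+1}}=\frac{\sqrt{\varepsilon\tau t}}{\lambda-t}\le\frac{2\sqrt{2\varepsilon}\,\tau}\Delta.$$

Finally, decompose
$$G_\mu v=G_{\tilde\mu}(v-\widetilde Qv)+G_{\tilde\mu}\widetilde Qv+(G_\mu-G_{\tilde\mu})v.$$
The first term lies in $V_{\tilde\mu}$. The distance from the second term to the top-$s$ eigenspace of $G_{\tilde\mu}$ is at most
$$\sqrt{2\tau}\,\|G_{\tilde\mu}^{1/2}\widetilde Qv\|=\sqrt{2\tau}\,\|\widetilde{\mathbf K}^{1/2}\widetilde Qv\|.$$
By (11), the third term has expected norm at most $\sqrt{\varepsilon\tau}$. Hence
$$\mathrm E\operatorname{dist}(G_\mu v,V_{\tilde\mu})\le\sqrt{\varepsilon\tau}\,(1+4\tau/\Delta)=\eta\sqrt\tau,$$
and some outcome satisfies this bound. ∎

## C Proof of (3)

Choose the $\chi_j$ independently and uniformly from $\{\pm1\}^d$. With probability at least $1-2e^{-x^2}$, the matrix with these rows has norm at most $\sqrt q+C(\sqrt d+x)$ [Vershynin, 2018, Theorem 4.6.1]. For large $q_0$, the first property therefore holds with probability at least $3/4$.

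Khintchine's inequality gives $\mathrm E|\langle\chi_1,z\rangle|\ge\|z\|/\sqrt2$. Symmetrization and contraction give
$$\mathrm E\sup_{\|z\|\le1}\Big(\mathrm E|\langle\chi_1,z\rangle|-\frac1q\sum_j|\langle\chi_j,z\rangle|\Big)\le2\sqrt{d/q}.$$
The supremum is nonnegative. For large $q_0$, Markov's inequality shows that it is at most $1/5$ with probability at least $3/4$. On that event, $\frac1q\sum_j|\langle\chi_j,z\rangle|\ge\|z\|/2$ for all $z$. The two sides are the support functions of the two convex sets in (3), so the inclusion follows. Both properties hold together with positive probability. ∎
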